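# The Computational Price of Distributional Robustness in In-context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A sufficiently large pretrained Transformer learns random multi-index models in-context at the optimal rate, with a constant that is free of the radius $\kappa$ of the chi-squared ball containing the test distribution (Ma, Wang and Samworth, 2025). We ask how much of this robustness survives when the ambient dimension $d$ is large and the Transformer has polynomial size. For Gaussian covariates, unknown smoothness $\beta>1$ and unknown effective dimension $r$, we prove that a Transformer of size $\mathrm{poly}(n,d)$, robustly pretrained on $\mathrm{poly}(n,d,\kappa)$ prompts of length $n$, has risk at most
$$Cn^{-2\beta/(2\beta+r)}+\frac dn\,\exp\Bigl(C\sqrt{\log\kappa\,\log\log\kappa}\Bigr)$$
throughout the ball. For bounded $\kappa$, this is the Bayes rate. The dependence on $\kappa$ is computational: unrestricted estimators avoid it, but statistical query learners of single-index models must pay a factor of the same form. Robustness is therefore almost free up to a quasi-polynomial radius. Assuming subexponential hardness of learning with errors, we also prove that at a larger quasi-polynomial radius every polynomial-size Transformer has risk at least $1/\mathrm{polylog}(d)$, however it is trained. These results rest on a small-ball law that quantifies how rare computationally hard links are under the prior.

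## 1 Introduction

A pretrained Transformer can solve a new regression problem from the examples in its prompt, in one forward pass. Tabular foundation models use this in-context learning (ICL) ability after pretraining on synthetic tasks alone (Hollmann et al., 2025). Their usefulness thus depends on tolerating a mismatch between the pretraining prior and the tasks met later.

Ma, Wang and Samworth (2025) gave an explanation for this tolerance. They pretrain on a mixture of multi-index models with random Besov links, and test on any distribution within $\chi^2$-divergence $\kappa$ of one mixture component. Their Theorem 4.3 bounds the risk by $Cn^{-2\beta/(2\beta+r)}$, where $C$ does not depend on $\kappa$. The theorem is qualitative in the size of the Transformer and in the amount of pretraining, and $C$ depends on $d$. The authors remark that the required resources should grow with $\kappa$, and leave their explicit values open.

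This question concerns computation as well as approximation. A polynomial-size Transformer is an efficient algorithm, and some multi-index models are believed to defeat all efficient algorithms in high dimensions. A shifted test distribution may concentrate on those models. Whether it can do so depends on their prior probability, which neither worst-case hardness nor almost-sure learnability reveals.

> **Informal theorem.** *Polynomial-size Transformers adapt to smoothness and effective dimension, robustly over a $\chi^2$-ball of radius $\kappa$, from contexts of length $d\exp\{O(\sqrt{\log\kappa\log\log\kappa})\}$. For single-index models, statistical query learners need a context of this form, up to logarithmic factors in $d$, whenever it is polynomial in $d$. Under a standard lattice assumption, no polynomial-size Transformer is robust at radius $\exp\{\mathrm{polylog}(d)\}$.*

The main idea is that label noise limits what can be seen of the link. At accuracy $e^{-t}$, only its first $J\asymp t/\log t$ powers affect the distribution of the data. Hiding the index from a given test function therefore takes about $J$ scalar coincidences, each of probability about $e^{-t}$. This suggests that hard links have prior probability $\exp(-\Theta(t^2/\log t))$, and we prove both directions. Hard links are thus far more common than links uniformly within $e^{-t}$ of a fixed hard example, whose probability is doubly exponentially small.

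### 1.1 Contributions

- Theorem 3.2 establishes the small-ball law. Proposition 3.3 produces sets of hard links with large prior probability.
- Theorem 4.1 gives an adaptive and robust ICL guarantee with polynomial model size, polynomial pretraining and constants free of $d$. For bounded $\kappa$, it matches the Bayes lower bound of Proposition 2.1 without logarithmic loss.
- Theorem 4.2 shows that the dependence on $\kappa$ is necessary for statistical query learners. The critical radius satisfies $\log\kappa\asymp\log^2d/\log\log d$.
- Theorem 4.4 gives a conditional lower bound against all circuits. It shows that the size of the network must grow with $\kappa$, even if pretraining data are unlimited and the test distribution is known.

### 1.2 Related work

**In-context learning** Wakayama and Suzuki (2026) approximate the Bayes predictor at an explicit rate under a Hölder condition, with a width bound exponential in $d$. Optimal nonparametric rates with explicit resources appear in Kim et al. (2024), Ching et al. (2026) and Seo and Kim (2026), and under task shift in Xia et al. (2026). Oko et al. (2024) study high-dimensional single-index tasks with polynomial links. To our knowledge, no earlier work relates the radius of task shift to computational complexity.

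**Multi-index models** Our estimator combines a moment form of sliced inverse regression (Li, 1991; Yin and Cook, 2002) with aggregation over candidate indices (Gaïffas and Lecué, 2007). Error bounds in terms of an inverse-regression signal strength are well known (Lin et al., 2021), and Huang, Tian and Lin (2023) study how this signal decays with the effective dimension for Gaussian process links. What is new here is its lower tail. Damian et al. (2024) characterise the difficulty of a fixed link through its generative exponent; see Diakonikolas et al. (2025) for several indices. Cornacchia, Mikulincer and Mossel (2025) show that random shifts of the covariates remove such difficulty. Once our hard links are constructed, the statistical query argument follows Diakonikolas, Kane and Stewart (2017) and Diakonikolas et al. (2023).

**Lattice-based hardness** Bruna et al. (2021) introduced continuous learning with errors (LWE), and Song, Zadik and Bruna (2021) deduced hardness for high-frequency periodic links. We use the rejection step of Bruna et al. and the Gaussian lifting of LWE samples due to Gupte, Vafa and Vaikuntanathan (2022). Our links contain arbitrary fine-scale detail and have no short period. We handle this by choosing a fresh frequency for each example.

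## 2 Problem set-up and the statistical benchmark

Fix $\sigma>0$, $c_0\in(0,1]$, $C_0\geq1$, an integer $S\geq2$ and a finite set $\mathcal A\subseteq(1,S)\times\mathbb N$. Unless stated otherwise, positive constants $c,C$ depend only on these quantities and may change between occurrences. We take $n\geq3$, and $d\geq 2$ at least as large as every effective dimension in $\mathcal A$.

Let $\{\Phi_k\}\cup\{\Psi_{\ell,\gamma}:\ell\geq\ell_0\}$ be a periodised tensor-product Daubechies basis of regularity $S$ on $\mathbb T^p=\mathbb R^p/\mathbb Z^p$. When
$$h=\sum_kC_02^{-\ell_0p/2}a_k\Phi_k+\sum_{\ell\geq\ell_0}\sum_\gamma C_02^{-\ell(\alpha+p/2)}b_{\ell,\gamma}\Psi_{\ell,\gamma},$$
we call $a_k$ and $b_{\ell,\gamma}$ the *normalised coefficients* of $h$. A *random link of type* $(\alpha,p)$ has independent normalised coefficients supported on $[-1,1]$, with densities there between $c_0/2$ and $1/(2c_0)$.

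Let $\pi_{\alpha,p}$ be the law of the task $g(x)=h(U^\top x)$, where $h$ is such a link and $U$ is an independent, uniformly distributed $d\times p$ matrix with orthonormal columns. All tasks are bounded by a constant $R$. The context $\mathcal D_n$ consists of $n$ independent copies of
$$X\sim N(0,I_d),\qquad Y=g(X)+\sigma\xi,$$
where $\xi\sim N(0,1)$ is independent of $X$.

This is the multi-index prior of Ma, Wang and Samworth (2025), adapted to growing $d$ in two ways. The covariates are Gaussian, since on the unit ball the index would shrink to zero. The wavelets are periodised, so that the link is defined on all of $\mathbb R^p$.

For a predictor $f$ with values in $[-R,R]$, define
$$\mathcal R(f,g)=\mathbb E\{f(X,\mathcal D_n)-g(X)\}^2,\qquad \mathcal R_\mu(f)=\mathbb E_{g\sim\mu}\mathcal R(f,g),\qquad \mathcal R^\kappa_{\beta,r}(f)=\sup_{\chi^2(\mu,\pi_{\beta,r})\leq\kappa}\mathcal R_\mu(f).$$

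**Proposition 2.1.** *For every $(\beta,r)\in\mathcal A$,*
$$c\Bigl\{n^{-2\beta/(2\beta+r)}+\min\Bigl(1,\frac dn\Bigr)\Bigr\}\leq\inf_f\mathcal R_{\pi_{\beta,r}}(f)\leq\inf_f\sup_{g\in\mathrm{supp}(\pi_{\beta,r})}\mathcal R(f,g)\leq C\Bigl\{n^{-2\beta/(2\beta+r)}+\frac{d\log n}n\Bigr\}.$$

Thus, with unlimited computation, no radius costs more than a logarithmic factor. All proofs are given in the appendices.

## 3 Signal strength, small-ball probabilities and hard tasks

For a link $h$ on $\mathbb T^p$ and $Z\sim N(0,I_p)$, define the *signal strength*
$$\lambda(h)=\min_{\|v\|_2=1}\biggl\{\sum_{j\geq1}\Bigl(\frac{\mathbb E\{v^\top Z\,h(Z)^j\}}{j!}\Bigr)^2\biggr\}^{1/2}.$$

**Proposition 3.1.** *There is a deterministic estimator $\hat g$, computable in time $(nd)^C$ from the data truncated to $O(\log(nd))$ binary places, such that for all $(\beta,r)\in\mathcal A$ and all tasks $g=h(U^\top\cdot)$ in the support of $\pi_{\beta,r}$,*
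$$\mathcal R(\hat g,g)\leq C\Bigl\{n^{-2\beta/(2\beta+r)}+\frac d{n\lambda(h)^2}\Bigr\}.$$

The next theorem determines how often the signal is weak.

**Theorem 3.2.** *Let $h$ be a random link of type $(\alpha,p)\in\mathcal A$, and let $t\geq C$.*

*(a) We have $\mathbb P\{\lambda(h)\leq e^{-t}\}\leq\exp(-ct^2/\log t)$.*

*(b) If $p=1$, then $\mathbb P\{\lambda(h)\leq e^{-t}\}\geq\exp(-Ct^2/\log t)$.*

A small $\lambda(h)$ only defeats one estimator. For lower bounds, we must hide the index from many test functions at once. Write $\varphi_\sigma$ for the $N(0,\sigma^2)$ density. For $\psi:\mathbb T^p\to\mathbb R$, define the *leakage* $\mathcal L(\psi,h)$ by
$$\mathcal L(\psi,h)^2=\int_{\mathbb R}\Bigl\{\int_{\mathbb T^p}\psi(z)\varphi_\sigma(y-h(z))\,dz\Bigr\}^2\frac{dy}{\varphi_\sigma(y)}=\sum_{j\geq0}\frac{(\int\psi h^j)^2}{j!\,\sigma^{2j}}.\tag{1}$$
The second equality holds because $\int\varphi_\sigma(y-a)\varphi_\sigma(y-b)/\varphi_\sigma(y)\,dy=e^{ab/\sigma^2}$.

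For $\omega\in\mathbb N$, call $\psi_1,\dots,\psi_m$ *$\omega$-admissible* if $m\leq\omega$ and the following hold.

1. Each $\psi_a$ satisfies $\int\psi_a=0$, $\int|\psi_a|\leq1$ and $\|\psi_a\|_\infty+\|\nabla\psi_a\|_\infty\leq\omega$.
2. The Fourier coefficients of $\psi_a$ at frequencies $\|l\|_\infty\geq\omega/2$ have modulus at most $e^{-\omega}$.
3. There are real trigonometric polynomials $\tilde\psi_b$ of degree at most $\omega/2$, each with absolute Fourier coefficients summing to at most $\omega$, such that $\int\psi_a\tilde\psi_b=\mathbb 1_{\{a=b\}}$.

**Proposition 3.3.** *Let $h$ be a random link of type $(\alpha,p)\in\mathcal A$. Let $t\geq C$, let $\psi_1,\dots,\psi_m$ be $\omega$-admissible with $\omega\geq\log^2t$, and put $A=c\,\omega^{-\alpha}$. Then the event*
$$G=\Bigl\{\sup_z|h(z)-A\cos(2\pi\omega z_1)|\leq A/10,\quad\max_{a\leq m}\mathcal L(\psi_a,h)\leq e^{-t}\Bigr\}$$
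*satisfies $-\log\mathbb P(G)\leq\omega^Ct^{p(2-c)}+Cmt^2/\log t$.*

Links in $G$ have standard deviation at least $A/2$ under the uniform distribution, so they cannot be predicted by a constant. Conditioning the prior on $G$ gives a test distribution with $\chi^2$-divergence at most $1/\mathbb P(G)-1$.

## 4 The price of distributional robustness

Throughout this section,
$$\Lambda(\kappa)=\exp\sqrt{\log(\kappa+16)\,\log\log(\kappa+16)}.$$
This grows faster than every power of $\log\kappa$ and more slowly than every power of $\kappa$.

### 4.1 In-context learning with polynomial resources

Let $\mathcal F$ be the class of softmax Transformers of Ma, Wang and Samworth (2025), with $L$ blocks, $H$ heads, model dimension $d_{\rm model}$ and ReLU feed-forward width $d_{\rm ffn}$. Outputs are clipped to $[-R,R]$. The definition is recalled in Appendix A.

We pretrain with a dual criterion for $\chi^2$-robustness (cf. Duchi and Namkoong, 2021). For a random variable $W\geq0$, put
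$$\mathrm{Rob}_\kappa(W)=\inf_{\eta\geq0}\Bigl\{\eta+\sqrt{(1+\kappa)\,\mathbb E(W-\eta)_+^2}\Bigr\}.$$
For each $(\alpha,p)\in\mathcal A$, draw $T$ tasks from $\pi_{\alpha,p}$, and for each task draw $T$ independent prompts with noisy query labels. Let $\hat{\mathcal R}_i(f)$ be the average of $\{Y-f(X,\mathcal D_n)\}^2-\sigma^2$ over the prompts of task $i$, truncated to $[0,4R^2]$. Let $\widehat{\mathrm{Rob}}_{\alpha,p}(f)$ be $\mathrm{Rob}_\kappa$ evaluated at the empirical distribution of $\hat{\mathcal R}_1(f),\dots,\hat{\mathcal R}_T(f)$.

**Theorem 4.1.** *There is a constant $C$ with the following property. Put*
$$\rho_{\beta,r}(\kappa)=Cn^{-2\beta/(2\beta+r)}+\Lambda(\kappa)^C\,\frac dn,$$
*and suppose that $H\geq1$ and $L,d_{\rm model},d_{\rm ffn}\geq(nd)^C$.*

*(a) A single Transformer $f^\star\in\mathcal F$ satisfies $\mathcal R^\kappa_{\beta,r}(f^\star)\leq\rho_{\beta,r}(\kappa)$ for all $\kappa\geq0$ and all $(\beta,r)\in\mathcal A$.*

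*(b) Fix $\kappa\geq0$ and $T\geq\{(1+\kappa)nLHd_{\rm model}d_{\rm ffn}\}^C$. Let $\hat f_T$ minimise $\max_{(\alpha,p)\in\mathcal A}\widehat{\mathrm{Rob}}_{\alpha,p}(f)/\rho_{\alpha,p}(\kappa)$ over $\mathcal F$, to within an additive error of one. Then*
$$\mathbb E\,\mathcal R^\kappa_{\beta,r}(\hat f_T)\leq4\rho_{\beta,r}(\kappa)\qquad\text{for all }(\beta,r)\in\mathcal A.$$

The Transformer is not told $(\beta,r)$ at test time. In part (b), the supremum lies inside the expectation, so the test distribution may be chosen after pretraining.

For bounded $\kappa$, Proposition 2.1 shows that the rate is optimal for all $n\geq d$. Hence these random multi-index models have no gap between their statistical and computational rates in expected risk. If $\kappa$ is polynomial in $d$, then the price $\Lambda(\kappa)^C$ is still only $d^{o(1)}$.

### 4.2 Lower bounds for statistical query learners

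A *statistical query learner* with sample size $n$ adaptively chooses functions $\phi:\mathbb R^d\times\mathbb R\to[-1,1]$ (Kearns, 1998). For each, it receives a value within $n^{-1/2}$ of $\mathbb E\phi(X,Y)$. It then outputs an estimate of $g$, whose risk is evaluated under the least favourable valid answers.

This model idealises procedures that see the context only through averages. Examples are the estimator of Proposition 3.1 and the uniform-attention networks of Ma, Wang and Samworth (2025) and Wakayama and Suzuki (2026).

**Theorem 4.2.** *Let $(\beta,1)\in\mathcal A$ and $B\in\mathbb N$. There are $c,C>0$, depending also on $B$, such that for all $d,\kappa\geq C$ some $\mu$ with $\chi^2(\mu,\pi_{\beta,1})\leq\kappa$ has the following property. If*
$$n\leq\min\Bigl\{d^B,\ \frac{d\,\Lambda(\kappa)^c}{(\log d)^C}\Bigr\},$$
*then every statistical query learner making at most $d^B$ queries has $\mu$-risk at least $(\log\log\kappa)^{-C}$.*

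Theorems 4.1 and 4.2 locate a critical radius. If $\log\kappa=o(\log^2d/\log\log d)$, then $d^{1+o(1)}$ examples suffice for vanishing risk, and $d^{1+\varepsilon}$ examples give polynomially small risk. If $\log\kappa\gg\log^2d/\log\log d$, then no polynomial number of examples and queries gives polynomially small risk.

### 4.3 Lower bounds for all polynomial-size Transformers

General attention is not restricted to averaging. To cover it, we use the following assumption.

**Assumption 4.3.** Let $s$ be uniform among the vectors in $\{0,\pm1\}^d$ with $k$ non-zero entries. An *LWE sample* is a pair $(a,\,a^\top s+e\bmod1)$, with $a$ uniform on $\mathbb T^d$ and $e\sim N(0,1/100)$ independent. There is $\epsilon\in(0,1]$ such that, for all large $d$ and $(\log d)^{1/\epsilon}\leq k\leq d$, no Boolean circuit of size $\exp(k^\epsilon)$ distinguishes independent LWE samples with a common $s$ from independent uniform pairs with advantage $1/2$.

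This is the sparse-secret form of the subexponential hardness of LWE (Regev, 2009). Reductions from the usual form are given by Goldwasser et al. (2010) and Gupte, Vafa and Vaikuntanathan (2022). We use only the statement above.

**Theorem 4.4.** *Suppose that Assumption 4.3 holds, and let $(\beta,r)\in\mathcal A$ with $\beta>r/2$. There are $c>0$ and $C\geq2/c$, depending also on $\epsilon$, such that the following holds for all large $d$. If $(\log d)^C\leq\log\kappa\leq d$, then some $\mu$ with $\chi^2(\mu,\pi_{\beta,r})\leq\kappa$ satisfies*
$$\mathcal R_\mu(f)\geq\frac1{\log\kappa}$$
*for all $n\leq\exp\{(\log\kappa)^c\}$ and all predictors $f$ computed by Boolean circuits of size at most $\exp\{(\log\kappa)^c\}$.*

Consider a Transformer whose dimensions are at most $M$, and whose weights and inputs are at most $2^M$ in absolute value. Its activations and Lipschitz constant are at most $2^{\mathrm{poly}(n,M)}$, so a circuit of size $\mathrm{poly}(n,M)$ evaluates it to accuracy $2^{-M}$. Theorem 4.4 therefore applies to such Transformers.

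In particular, at $\log\kappa=(\log d)^C$ and $n=d^2$, every polynomial-size Transformer of this kind has risk at least $1/\mathrm{polylog}(d)$, even if it is trained on $\mu$ itself. The Bayes risk under $\mu$ is polynomially small, by Proposition 2.1.

## 5 Conclusion

For random multi-index tasks, adaptivity and distributional robustness are available with polynomial resources up to a quasi-polynomial radius. Beyond such a radius, the obstacle is the computational power of the network, and more pretraining cannot remove it.

Several questions remain. Theorem 4.1 uses polynomial depth and a robust objective, and it does not address how that objective is optimised. We have not proved the same bound for ordinary empirical risk minimisation, for $\beta\leq1$ or for non-Gaussian covariates. The matching lower bound is for $r=1$ and statistical queries. For general circuits, the power of $\log d$ in Theorem 4.4 exceeds the power two in Section 4.2.

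## A Notation and standard facts

**Transformers.** The input matrix $Z$ has rows $(X_i^\top,Y_i,0,\dots,0)$ for the examples and $(X^\top,0,\dots,0,1)$ for the query. Each block applies
$$Z\mapsto Z+\sum_{j=1}^H\mathsf{Softmax}\bigl(ZQ_jK_j^\top Z^\top/\sqrt{d_{\rm model}}\bigr)ZV_j,\qquad\text{then}\qquad Z\mapsto Z+\mathsf{ReLU}(ZW_1+1v^\top)W_2.$$
The prediction is entry $(n+1,d+1)$ of the final matrix.

**Wavelets.** Let $\alpha\in(1,S)$. The following are standard consequences of regularity, compact support and vanishing moments (Giné and Nickl, 2021, Chapter 4).

- **(W1)** Suppose the normalised coefficients of $h$ are bounded by $M$. Then $\|h\|_\infty+\|\nabla h\|_\infty\leq CM$, the Hölder norm of $h$ of any fixed order below $\alpha$ is $O(M)$, and $h$ is uniformly within $CMK^{-\alpha}$ of a trigonometric polynomial of degree $K$.
- **(W2)** If in addition only wavelets of level at least $\ell$ occur, then $\|h\|_\infty\leq CM2^{-\ell\alpha}$ and $|\int hF|\leq CM2^{-\ell(\alpha+1)}\|\nabla F\|_\infty$ for periodic $F$.
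- **(W3)** A unit sinusoid of frequency $l\in\mathbb Z^p$ has normalised coefficients at most $C(1+\|l\|_\infty)^\alpha$.

**Hermite test functions.** Let $\mathsf H_a$ be the orthonormal Hermite polynomials, and let $\psi_a^{\mathsf H}$ be the periodisation of $\mathsf H_a\varphi_1$. Then $\int_{\mathbb T}\psi_a^{\mathsf H}F=\mathbb E\{\mathsf H_a(Z)F(Z)\}$ for periodic $F$. The $l$th Fourier coefficient of $\psi_a^{\mathsf H}$ is $(-2\pi il)^ae^{-2\pi^2l^2}/\sqrt{a!}$. These functions are therefore linearly independent, so any finite set of them has a dual family of trigonometric polynomials. It follows that, for fixed $m$, the family $\psi_1^{\mathsf H},\dots,\psi_m^{\mathsf H}$ is $\omega$-admissible for all large $\omega$.

## B Proofs for Sections 2 and 3

### B.1 Proof of Proposition 3.1

We may assume that $n$ is large. Split the examples into three parts of nearly equal size.

*Step 1: the index space.* Put $\tau_j(y)=\mathbb E(y+i\sigma\xi')^j/j!$, where $\xi'\sim N(0,1)$. This is a real polynomial, with
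$$\mathbb E\{\tau_j(Y)\mid X\}=g(X)^j/j!\qquad\text{and}\qquad\sum_j|\tau_j(y)|\leq Ce^{|y|}.$$
Let $M$ have columns $\mathbb E\{Zh(Z)^j\}/j!$ for $j\geq1$. For $j\leq n$, let column $j$ of $\hat M$ be the average of $X_i\tau_j(Y_i)$ over the first part. Set its later columns to zero.

The component of $X$ orthogonal to $U$ is independent of $Y$, so the first $n$ columns of $\hat M$ are unbiased for those of $UM$. Also $\mathbb E\|X\|_2^2e^{2|Y|}\leq Cd$. Hence $\mathbb E\|\hat M-UM\|_F^2\leq Cd/n$.

Let $\hat U_p$ contain the top $p$ left singular vectors of $\hat M$, and put $\Pi=I_d-\hat U_r\hat U_r^\top$. By optimality of the singular vectors,
$$\|\Pi\hat M\|_F\leq\|(I_d-UU^\top)\hat M\|_F\leq\|\hat M-UM\|_F.$$
Therefore $\lambda(h)\|\Pi U\|_F\leq\|\Pi UM\|_F\leq2\|\hat M-UM\|_F$. If $s_1,\dots,s_r$ are the singular values of $\hat U_r^\top U$, then, minimising over orthogonal $O$,
$$\min_O\|\hat U_rO-U\|_F^2=2\sum_i(1-s_i)\leq2\sum_i(1-s_i^2)=2\|\Pi U\|_F^2.$$

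*Step 2: the link.* Consider each $(\alpha,p)\in\mathcal A$ and each $V=\hat U_pD$, where $D\in(n^{-1}\mathbb Z)^{p\times p}$ has singular values in $[1/2,2]$. The density $\vartheta_V$ of $V^\top X\bmod1$ is known and lies between two positive constants. With $K=\lceil n^{1/(2\alpha+p)}\rceil$, let $\hat h_V$ be the trigonometric polynomial of degree $K$ whose $l$th coefficient is the average, over the second part, of
$$Y_i\,e^{-2\pi il^\top V^\top X_i}/\vartheta_V(V^\top X_i).$$
Each such average has variance at most $C/n$. It is unbiased for the corresponding coefficient of $\bar h(z)=\mathbb E\{g(X)\mid V^\top X\equiv z\}$.

For $(\alpha,p)=(\beta,r)$, Jensen's inequality and (W1) give
$$\|\bar h-h\|_{L^2}^2\leq C\,\mathbb E\{g(X)-h(V^\top X)\}^2\leq C\|V-U\|_F^2.$$
So, conditionally on the first part,
$$\mathbb E\{\hat h_V(V^\top X)-g(X)\}^2\leq C\bigl(K^r/n+K^{-2\beta}+\|V-U\|_F^2\bigr).\tag{2}$$

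*Step 3: selection.* Clip the at most $n^C$ candidates to $[-R,R]$, and select the one with the least squared error on the third part. Lemma D.1, Step 1 and (2) give the stated bound.

*Precision.* With probability at least $1-C/n$, all $|Y_i|\leq\log(nd)$ and all covariate entries are at most $nd$ in absolute value. On this event, all the averages and candidates have Lipschitz constants at most $(nd)^C$. The argument only requires $\hat M$, the minimal residual $\|\Pi\hat M\|_F$, the matrices $V$, the candidates and the validation losses to additive accuracy $1/n$. In particular, no eigengap is needed. Thus $O(\log(nd))$ binary places and polynomial time suffice. ∎

### B.2 Proof of Proposition 2.1

For the upper bound, use Steps 2 and 3 above with $V$ ranging over a $1/n$-net of the $d\times r$ matrices with orthonormal columns. Such a net has at most $(Cn)^{dr}$ elements.

For the first term of the lower bound, reveal $U$. By Jensen's inequality, we may assume that the predictor depends on the query only through $U^\top X\bmod1$. By Parseval's identity, its risk is then at least
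$$c2^{-\ell(2\beta+r)}\sum_\gamma\mathbb E(\hat b_{\ell,\gamma}-b_{\ell,\gamma})^2$$
for some estimators $\hat b_{\ell,\gamma}\in[-1,1]$. Choose $\ell$ so that $2^{\ell(2\beta+r)}$ is of order $n$, with a large constant. By Pinsker's inequality, resampling one coefficient at this level changes the law of the data by an arbitrarily small amount in total variation. Each summand is therefore at least $\mathrm{Var}(b_{\ell,\gamma})/2\geq c$. This gives $cn^{-2\beta/(2\beta+r)}$.

For the second term, reveal $h$. Generate $U$ from a revealed uniform matrix $U_0$ by rotating each of $\lfloor d/2\rfloor$ disjoint coordinate planes through an independent, uniformly chosen angle $\pm\theta$. Put $m_1=\mathbb E\{Zh(Z)\}$, so that $\mathbb E\{Xg(X)\}=Um_1$. By Bessel's inequality, a predictor yields an estimator of $Um_1$ with no larger risk.

Let $U_0^{(i)}$ consist of the two rows of $U_0$ in plane $i$. Changing the $i$th sign moves that block of $Um_1$ by $2\sin\theta\,\|U_0^{(i)}m_1\|_2$. It changes the law of the data by at most $C\sqrt n\,\theta\|U_0^{(i)}\|_F$ in total variation. The two-point bound in each plane shows that the risk is at least
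$$\sin^2\theta\sum_i\mathbb E\Bigl\{\|U_0^{(i)}m_1\|_2^2\bigl(1-C\sqrt n\,\theta\|U_0^{(i)}\|_F\bigr)\Bigr\}\geq\sin^2\theta\;\mathbb E\|m_1\|_2^2\Bigl(\frac12-C\theta\sqrt{n/d}\Bigr).$$
Since $m_1$ is a non-zero linear function of the coefficients, $\mathbb E\|m_1\|_2^2>0$. Now take $\theta^2=c\min(1,d/n)$. ∎

### B.3 Proof of Theorem 3.2(a)

The map $v\mapsto\|v^\top M\|_2$ is $C$-Lipschitz. So if $\lambda(h)\leq e^{-t}$, then some $v$ in a fixed net of at most $Ce^{pt}$ unit vectors satisfies
$$\Bigl|\int\psi_vh^j\Bigr|\leq Cj!\,e^{-t}\qquad\text{for all }j\geq1.\tag{3}$$
Here $\psi_v=-v^\top\nabla\vartheta$, and $\vartheta$ is the density of $Z\bmod1$. All Fourier coefficients of $\vartheta$ are non-zero, so no $\psi_v$ vanishes identically. By compactness, there is $c_1>0$ such that each $|\psi_v|$ is at least $c_1$ on some ball $B_v$ of radius $c_1$. Fix $v$ and a large integer $J$.

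*Step 1: the link takes well-separated values.* Choose a level $\ell'$ with $2^{\ell'}\asymp J^3$. At least $cJ^3$ wavelets of this level are supported in $B_v$. Outside an event of probability $2^{-cJ^3}$, one of their normalised coefficients exceeds $c_0/2$ in absolute value. Since wavelets integrate to zero, the oscillation of $h$ on $B_v$ is then at least $cJ^{-3\alpha}$.

Let $w=2^{-\ell}$ with $\ell=\lceil C_1J\log J\rceil$, where $C_1$ is chosen below. By the intermediate value theorem and rounding, there are $z_1,\dots,z_J\in w\mathbb Z^p/\mathbb Z^p$ and $y_1,\dots,y_J\in w\mathbb Z\cap[-R-1,R+1]$ such that
$$|\psi_v(z_i)|\geq c_1/2,\qquad|y_i-y_k|\geq J^{-C}\quad(i\neq k),$$
and $|h(z_i)-y_i|\leq Cw$. There are at most $w^{-CJ}$ configurations satisfying the displayed conditions. Fix one.

*Step 2: local perturbations.* Let $\phi_i$ be the father function of level $\ell$ at $z_i$, scaled so that $\int\phi_i=w^p$. It is bounded by $C$ and supported within distance $Cw$ of $z_i$. Let $\mathsf L_i$ be the Lagrange polynomials for the nodes $y_1,\dots,y_J$, and put
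$$Q_i(y)=\int_0^y\mathsf L_i,\qquad F_i(h)=\int\psi_vQ_i(h).$$
The coefficients of these polynomials are at most $J^{CJ}$, with $C$ independent of $C_1$. In view of (3), it suffices to bound the probability of the set $E$ of continuous functions $h$ such that, for all $i$,
$$|h-y_i|\leq Cw\ \text{ on }\mathrm{supp}(\phi_i),\qquad|F_i(h)|\leq J^{CJ}e^{-t}.\tag{4}$$

Consider any affine family $h_\nu=h+\sum_k\nu_k\phi_k$ with $\nu\in\mathbb R^J$. The first condition in (4) defines a convex set of $\nu$, on which
$$\frac{\partial F_i(h_\nu)}{\partial\nu_k}=\int\psi_v\mathsf L_i(h_\nu)\phi_k=w^p\bigl\{\psi_v(z_k)\mathbb 1_{\{i=k\}}+O(J^{CJ}w)\bigr\}.$$
Choose $C_1$ so that the error terms in each row sum to at most $c_1/4$. Integrating along segments shows that $\{\nu:h_\nu\in E\}$ has $\ell_\infty$-diameter at most $D=J^{CJ}w^{-p}e^{-t}$.

*Step 3: averaging.* Each $\phi_k$ has at most $C\ell$ non-zero normalised coefficients, each at most $Cw^{-\alpha}$. Let $\mathcal I$ index all of them, so that $|\mathcal I|\leq CJ\ell$, and condition on the coefficients outside $\mathcal I$.

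If $\|\nu\|_\infty\leq w^{\alpha+1}$, then adding $\sum_k\nu_k\phi_k$ shifts each coefficient by at most one. The volume of $E\cap[-1,1]^{\mathcal I}$ is therefore at most the volume of those coefficient vectors in $[-2,2]^{\mathcal I}$ that this shift carries into $E$. Average over $\nu$, and use Step 2 and the upper bound on the densities. This gives
$$\mathbb P(h\in E)\leq(2/c_0)^{|\mathcal I|}\bigl(Dw^{-\alpha-1}\bigr)^J.$$
Summing over configurations and over $v$, we obtain
$$\mathbb P\{\lambda(h)\leq e^{-t}\}\leq Ce^{pt}\bigl\{2^{-cJ^3}+\exp(C_2J^2\log J-tJ)\bigr\}.$$
Taking $J=\lfloor t/(2C_2\log t)\rfloor$ completes the proof. ∎

### B.4 Proofs of Proposition 3.3 and Theorem 3.2(b)

We show that, whatever the fine-scale coefficients are, a small adjustment of the coarse ones cancels the leakage. Put
$$J=\Bigl\lceil\frac{4t}{\log t}\Bigr\rceil,\qquad\varrho=\omega^{-6}J^{-\max(2,\alpha)},\qquad\varepsilon=\frac{2\alpha-\max(2,\alpha)}{\alpha+1}\in(0,1).$$
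Let $N=2^\ell$ be the least power of two that is at least $\omega^{10}J^{2-\varepsilon}$, and put $\eta=N^{-\alpha-1}$. Call the father coefficients and those of level below $\ell$ *coarse*. There are $N^p$ of them. The remaining coefficients are *fine*. We take $t$, and hence $\omega$, large, and note that $J\leq e^{\sqrt\omega}$.

*Step 1: constraints and adjustments.* Write $\theta=2\pi\omega z_1$. Let $\mathsf T_j$ be the Chebyshev polynomials and $P_j(x)=\int_0^x\mathsf T_j$. For $a\leq m$ and $0\leq j<J$, define
$$F_{a,j}(h)=\int\psi_aP_j(h/A),\qquad e_{a,j}=(2-\mathbb 1_{\{j=0\}})\,\tilde\psi_a\cos(j\theta).$$
For $\nu\in\mathbb R^{mJ}$ with $\|\nu\|_1\leq2\varrho$, let $h_\nu=A(\cos\theta+\sum\nu_{a,j}e_{a,j})$. By (W3), its normalised coefficients are at most $CA\omega^\alpha(1+\omega\varrho J^\alpha)$. This is at most $1/2$ if the constant in $A$ is small.

Fix arbitrary fine coefficients in $[-1,1]$. For $b\in[-\eta,\eta]^{N^p}$, let $h_{b,\nu}$ have these fine coefficients, and coarse coefficients equal to those of $h_\nu$ plus $b$. The difference $\zeta=h_{b,\nu}-h_\nu$ has coarse coefficients at most $\eta$ and fine coefficients at most two. By (W1) and (W2),
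$$\|\zeta\|_\infty\leq CN^{-\alpha}\leq A\varrho,\qquad\Bigl|\int\psi_a\cos(j\theta)\,\zeta\Bigr|\leq C\omega^2JN^{-\alpha-1}.\tag{5}$$
Thus $h_{b,\nu}/A=\cos\theta+\Delta$, where $\|\Delta\|_\infty\leq5\omega\varrho\leq J^{-2}/10$. In particular, $h_{b,\nu}$ satisfies the first condition defining $G$.

*Step 2: an exact zero.* Admissibility and the product formula for cosines give
$$\int\psi_aP_j(\cos\theta)=O(e^{-\omega}),\qquad\int\psi_a\cos(j\theta)\,e_{a',j'}=\mathbb 1_{\{(a,j)=(a',j')\}}+O(\omega e^{-\omega}).\tag{6}$$
For the first identity, we used the fact that $P_j$ is a constant plus a bounded combination of at most two Chebyshev polynomials.

Next, $|\mathsf T_j'(x)|\leq j/\sqrt{1-x^2}$ on $(-1,1)$, and $|\mathsf T_j'(x)|\leq CJ^2$ for $|x|\leq1+J^{-2}$. So, within distance $J^{-2}$ of $\cos\theta$,
$$|\mathsf T_j'|\leq C\min(J^2,J/|\sin\theta|).$$
The right-hand side integrates to at most $CJ\log J$. Expand $P_j(\cos\theta+\Delta)$ to first order in $\Delta$, and use (5) and (6). Summing over $(a,j)$, for $\|\nu\|_1\leq\varrho$,
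$$\|F(h_{b,\nu})-\nu\|_1\leq C\bigl\{\omega^2Je^{-\omega}+\omega^{3+\alpha}J^2N^{-\alpha-1}+\omega^5J^2\varrho^2\bigr\}\leq\varrho.$$
Indeed, $J^2N^{-\alpha-1}\leq\omega^{-10(\alpha+1)}J^{-\max(2,\alpha)}$ by the choice of $\varepsilon$, so each term in braces is at most $\varrho/\omega$.

The continuous map $\nu\mapsto\nu-F(h_{b,\nu})$ therefore sends the $\ell_1$-ball of radius $\varrho$ into itself. By Brouwer's theorem, $F(h_{b,\nu^*})=0$ for some $\nu^*$ in this ball.

*Step 3: a neighbourhood of the zero.* By (W1) and (W3), the map $\nu\mapsto F(h_{b,\nu})$ is $(J\omega)^C$-Lipschitz on the ball of radius $2\varrho$. Let $\delta=e^{-t}(J\omega)^{-C'}$ with $C'$ large. Every $\nu$ with $\|\nu-\nu^*\|_\infty\leq\delta$ then lies in that ball and satisfies $\|F(h_{b,\nu})\|_\infty\leq e^{-t}/J$.

Since $x^{j-1}$ is a convex combination of $\mathsf T_0,\dots,\mathsf T_{j-1}$, we get
$$\Bigl|\int\psi_ah_{b,\nu}^j\Bigr|\leq jA^je^{-t}/J\leq e^{-t}/J\qquad(1\leq j\leq J).$$
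For $j>J$, the left-hand side is at most one. As $\log J!\sim4t$, identity (1) gives
$$\mathcal L(\psi_a,h_{b,\nu})^2\leq\frac{e^{1/\sigma^2}e^{-2t}}{J^2}+\sum_{j>J}\frac1{j!\,\sigma^{2j}}\leq e^{-2t}.$$
Thus $h_{b,\nu}\in G$.

*Step 4: volume.* Let $\mathcal V$ be the volume of the coarse coefficient vectors in $[-1,1]^{N^p}$ that give a link in $G$. Consider the pairs $(b,\nu)$ with $\|\nu\|_1\leq2\varrho$ and $h_{b,\nu}\in G$. By Step 3, they have volume at least $(2\eta)^{N^p}(2\delta)^{mJ}$. Integrating over $b$ first shows that their volume is at most $2^{mJ}\mathcal V$. This holds for all values of the fine coefficients, so
$$\mathbb P(G)\geq(c_0\eta)^{N^p}\delta^{mJ}.$$
Taking logarithms proves Proposition 3.3.

For Theorem 3.2(b), note from (1) that $\lambda(h)\leq C\mathcal L(\psi_1^{\mathsf H},h)$. Apply the proposition with $p=m=1$, with $t$ increased by a constant, and with $\omega=\lceil\log^2t\rceil$. ∎

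## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

*(a)* Let $f^\star$ be the Transformer of Lemma D.2. It obeys the bound of Proposition 3.1. For $g\sim\pi_{\beta,r}$, the Cauchy–Schwarz inequality gives
$$\mathcal R^\kappa_{\beta,r}(f)\leq\mathrm{Rob}_\kappa(\mathcal R(f,g))=:\mathrm{Rob}_{\beta,r}(f).$$
Put $t_0=C_1\log\Lambda(\kappa)$. Then $t_0^2/\log t_0\geq C_1^2\log(\kappa+16)/(1+\log C_1)$. For $C_1$ large, Theorem 3.2(a) yields
$$\mathbb E\bigl(\lambda(h)^{-2}-e^{2t_0}\bigr)_+^2\leq\int_{t_0}^\infty4e^{4t-ct^2/\log t}\,dt\leq\frac1{1+\kappa}.$$
Choose $\eta=C\{n^{-2\beta/(2\beta+r)}+e^{2t_0}d/n\}$ in the definition of $\mathrm{Rob}_\kappa$. This shows that $\mathrm{Rob}_{\beta,r}(f^\star)\leq\rho_{\beta,r}(\kappa)$.

*(b)* We use two results from Anthony and Bartlett (1999).

- Their Theorem 8.14 concerns binary classes with $w$ real parameters, computed by $u$ arithmetic operations, comparisons and exponentials. Such a class has VC-dimension at most $u^2w\{w+19\log_2(9w)\}$. Hence $\mathcal F$ has pseudo-dimension $D\leq(nLHd_{\rm model}d_{\rm ffn})^C$.
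- Their Theorem 18.4 states that a $[0,1]$-valued class of pseudo-dimension $D$ has $\delta$-covering number at most $e(D+1)(2e/\delta)^D$ in $L^1$ of any probability measure.

Fix $(\alpha,p)$ and consider the uniformly bounded functions $(\hat{\mathcal R}_i(f)-\eta)_+^2$, for $f\in\mathcal F$ and $\eta\in[0,4R^2]$. The empirical $L^1$ distance between two of them is at most $C|\eta-\eta'|$ plus $C$ times the average of $(1+|Y|)|f-f'|$ over all prompts. So they have a $1/T$-net of logarithmic size at most $CD\log(T\bar w)$, where $\bar w$ is the average of $1+|Y|$. By symmetrisation and the maximal inequality for finite classes, the expected uniform deviation of their empirical means is at most $C\sqrt{D\log T/T}$.

For each $f$, we also have $\mathbb E\{\hat{\mathcal R}_1(f)-\mathcal R(f,g_1)\}^2\leq C/T$, where $g_1$ is the first task. Put
$$\mathcal E=\max_{(\alpha,p)\in\mathcal A}\sup_{f\in\mathcal F}\bigl|\widehat{\mathrm{Rob}}_{\alpha,p}(f)-\mathrm{Rob}_{\alpha,p}(f)\bigr|.$$
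Using $|\sqrt x-\sqrt y|\leq\sqrt{|x-y|}$, we conclude that
$$\mathbb E\,\mathcal E\leq C\sqrt{1+\kappa}\,(D\log T/T)^{1/4}\leq1/n.$$
Since every $\rho_{\alpha,p}(\kappa)\geq1/n$, comparison with $f^\star$ gives $\mathrm{Rob}_{\beta,r}(\hat f_T)/\rho_{\beta,r}(\kappa)\leq2+2n\mathcal E$. Take expectations. ∎

### C.2 Proof of Theorem 4.2

Put $m=4B+2$, $t=c_1\log\Lambda(\kappa)$ and $\omega=\lceil\log^2t\rceil$. Apply Proposition 3.3 to $\psi^{\mathsf H}_1,\dots,\psi^{\mathsf H}_m$. For $c_1$ small and $\kappa$ large,
$$-\log\mathbb P(G)\leq Ct^2/\log t\leq\log\kappa.$$
Let $\mu$ be the prior conditioned on $G$. Fix $h\in G$ and the learner's internal randomness. The index $u$ is still uniform on the sphere.

Relative to $Q=N(0,I_d)\otimes N(0,\sigma^2)$, the law $P_u$ of one example has density
$$\frac{\varphi_\sigma(y-h(u^\top x))}{\varphi_\sigma(y)}=\sum_{a\geq0}\zeta_a(y)\mathsf H_a(u^\top x).$$
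Here $\|\zeta_a\|_{L^2(Q)}=\mathcal L(\psi^{\mathsf H}_a,h)$, and $\sum_a\|\zeta_a\|_{L^2(Q)}^2=\mathbb Ee^{h(Z)^2/\sigma^2}\leq C$. The term $a=0$ is the density of a law $P_0$ that does not depend on $u$.

For a query $\phi$, write $P_u\phi-P_0\phi=\sum_{a=1}^mD_a(u)+D_>(u)$ according to this expansion. Recall that
$$\mathbb E\{\mathsf H_a(u^\top X)\mathsf H_b(u'^\top X)\}=\mathbb 1_{\{a=b\}}(u^\top u')^a.$$
Schur's test for the resulting kernels on the sphere gives
$$\mathbb ED_a^2\leq e^{-2t}\,\mathbb E|u_1|^a\leq e^{-2t}/d\quad(2\leq a\leq m),\qquad\mathbb ED_>^2\leq C\,\mathbb E|u_1|^m\leq Cd^{-m/2}.$$
By Bessel's inequality, $D_1(u)=w^\top u$ with $\|w\|_2\leq e^{-t}$. So the first bound also holds for $a=1$.

Each $D_a$ is a homogeneous polynomial of degree $a$ restricted to the sphere. Gaussian hypercontractivity, with the independence of the length and direction of a Gaussian vector, gives $\|D_a\|_{L^q}\leq q^{a/2}\|D_a\|_{L^2}$ for $q\geq2$. Take $q=(B+1)\log d$, and apply Markov's inequality to each $D_a$ and to $D_>$. If $n\leq\min\{d^B,de^{2t}/(\log d)^{m+1}\}$ and $d$ is large, then
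$$\mathbb P_u\bigl(|P_u\phi-P_0\phi|>n^{-1/2}\bigr)\leq Cd^{-B-1}.$$
Answer each query by $P_0\phi$ for as long as this is valid. With probability $1-O(1/d)$, the learner outputs a function $f_0$ that does not depend on $u$.

Write $g_u=h(u^\top\cdot)$ and $v=\mathrm{Var}\,h(Z)\geq cA^2$. In $L^2(N(0,I_d))$, we have $\|g_u-g_{u'}\|^2\geq2v(1-|u^\top u'|)$. For independent $u,u'$, the triangle inequality gives
$$\mathbb P_u\bigl(\|f_0-g_u\|^2<v/4\bigr)^2\leq\mathbb P(|u^\top u'|>1/2)\leq4/d.$$
The risk is therefore at least $v/8\geq c(\log t)^{-4\beta}\geq(\log\log\kappa)^{-C}$. ∎

### C.3 Proof of Theorem 4.4

*Step 1: the test distribution.* For a large integer $k$, put $t=k$, $K=k^{C_1}$ and $\omega=(8rK)^r$, where the integer $C_1$ is chosen in Step 2. Take the functions $\cos(2\pi l^\top z)$ and $\sin(2\pi l^\top z)$, for one $l$ from each pair $\pm l$ with $1\leq\|l\|_\infty\leq K$. This family is $\omega$-admissible.

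For the event $G$ of Proposition 3.3, there is $C_2\geq2$ such that $-\log\mathbb P(G)\leq k^{C_2}$ and $A^2/80\geq k^{-C_2}$. Set $k=\lfloor(\log\kappa)^{1/C_2}\rfloor$, and let $\mu$ be the prior conditioned on $G$.

Put $N=\lceil\exp(k^{\epsilon/2})\rceil$ and $d'=\lfloor d/r\rfloor$. With suitable $c,C$ in the theorem, $n$, $d$ and the size of $f$ are at most $N$, and Assumption 4.3 applies to $(d',k)$.

Suppose that $\mathcal R_\mu(f)<1/\log\kappa$. Then there is a fixed $h\in G$ for which the risk, averaged over $U$, is at most $v/20$, where $v=\int(h-\int h)^2\geq A^2/4$. We use $f$ and $h$ to build a distinguisher.

*Step 2: the low frequencies are negligible.* Expand
$$\varphi_\sigma(y-h(z))=\sum_{l\in\mathbb Z^r}q_l(y)e^{2\pi il^\top z}.$$
Then $q_0$ is a probability density with variance $\sigma^2+v$. By (1) and the Cauchy–Schwarz inequality,
$$\int|q_l(y)|\,dy\leq2e^{-k}\qquad(1\leq\|l\|_\infty\leq K).\tag{7}$$

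Fix a non-integer $\beta'\in(r/2,\beta)$, and let $|y|\leq\sqrt k$. Since $A\leq1/k$, the derivatives of $u\mapsto\varphi_\sigma(y-u)$ of order at most $S$ are bounded by $k^Cq_0(y)$ on $[-2A,2A]$. By (W1) and the chain rule, $z\mapsto\varphi_\sigma(y-h(z))$ has $\beta'$-Hölder norm at most $k^Cq_0(y)$. Apply Jackson's theorem, Parseval's identity and Cauchy–Schwarz on dyadic shells of frequencies. For every $K'\geq1$, this gives
$$\sum_{\|l\|_\infty>K'}|q_l(y)|\leq k^C(K')^{r/2-\beta'}q_0(y),\tag{8}$$
with $C$ independent of $C_1$.

Let $\varrho=\mathbb E\cos(2\pi e)>0$, where $e$ is the LWE noise. Choose $C_1$ so that the right-hand side of (8) is at most $\varrho q_0(y)$ at $K'=K$. Choose $C_3$ so that it is at most $N^{-2}q_0(y)$ at $K'=N^{C_3}$. Let
$$\mathcal K=\{l\in\mathbb Z^r:K<\|l\|_\infty\leq N^{C_3}\}.$$

*Step 3: simulating examples.* Arrange the first $d'r$ coordinates of $X$ as a $d'\times r$ matrix $\mathbf X$. The formula $U_s^\top X=\mathbf X^\top s/\sqrt k$ defines a matrix $U_s$ with orthonormal columns. Process each input pair $(a,b)$ as follows.

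1. Draw $Y\sim q_0$. If $|Y|\leq\sqrt k$, choose $l\in\mathcal K$ with probability $|q_l(Y)|/\{\varrho q_0(Y)\}$. With the remaining probability, or if $|Y|>\sqrt k$, put $l=0$.
2. If $l=0$, draw $X\sim N(0,I_d)$ and keep $(X,Y)$ with probability $1/2$.
3. If $l\neq0$, draw $X$ from $N(0,I_d)$ conditioned on $\mathbf Xl/\sqrt k\equiv a\pmod1$. Keep $(X,Y)$ with probability $\frac12\{1+\cos(2\pi b+\arg q_l(Y))\}$.

For standard Gaussian $X$ and $l\in\mathcal K$, the entries of $\mathbf Xl/\sqrt k$ are independent with variance at least $k$. Their reduction modulo one is within $Cde^{-k}$ of uniform in total variation. Up to this error, the vector $X$ in item 3 is therefore standard Gaussian before the rejection step.

Suppose that $(a,b)$ is an LWE sample. Since $s$ has integer entries, $b\equiv l^\top U_s^\top X+e\pmod1$. Averaging over $e$ and $l$, the kept pairs with $|y|\leq\sqrt k$ have sub-probability density
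$$\frac12\Bigl\{q_0(y)+\sum_{l\in\mathcal K}|q_l(y)|\cos\bigl(2\pi l^\top U_s^\top x+\arg q_l(y)\bigr)\Bigr\}$$
with respect to $N(0,I_d)\otimes dy$, up to the same error. By (7), (8) and the Gaussian tail bound for $|Y|>\sqrt k$, the law of a kept pair is within $O(N^{-2})$ in total variation of an example from the task $h(U_s^\top\cdot)$.

If instead $(a,b)$ is uniform, then acceptance is independent of $(X,Y)$. The law of a kept pair is then within $O(N^{-2})$ of $N(0,I_d)\otimes q_0$.

*Step 4: the test.* Use $10N$ input pairs, of which at least $2N$ are kept with probability $1-o(1)$. Apply one uniformly random orthogonal transformation to all covariates, which makes the index matrix uniform. Give $n$ kept pairs to $f$ as its context, and compute its average squared prediction error on $N$ further pairs.

- For LWE input, Markov's inequality shows that the mean of this error, given the context and the index matrix, is at most $\sigma^2+v/4$ with probability at least $4/5-o(1)$.
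- For uniform input, the label is independent of the prediction, so the mean is at least $\sigma^2+v$.

The sampling error is $O_{\mathbb P}(N^{-1/2})=o_{\mathbb P}(v)$. Thresholding at $\sigma^2+v/2$ thus has advantage at least $4/5-o(1)$.

*Step 5: circuit size.* The functions $q_0$ and $q_l/q_0$ are $k^C$-Lipschitz on $[-\sqrt k,\sqrt k]$, so they can be stored on a grid of mesh $N^{-O(1)}$. The conditioning in item 3 amounts to sampling $d'$ one-dimensional discrete Gaussians, and Gaussians in the directions orthogonal to $l$. Carrying out all steps to accuracy $N^{-O(1)}$ changes the advantage by $o(1)$. Any further digits read by $f$ may be chosen at random, since both target densities have gradients of $L^1$ norm $\mathrm{poly}(d)$.

After fixing the random bits, we have a circuit of size $N^{O(1)}\leq\exp(k^\epsilon)$. This contradicts Assumption 4.3. ∎

## D Auxiliary lemmas

**Lemma D.1.** *Let $f_1,\dots,f_M$ be bounded by $R$, and let $\hat f$ be the one with the least squared error on $m$ fresh examples. Then, in $L^2(N(0,I_d))$,*
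$$\mathbb E\|\hat f-g\|^2\leq3\min_j\|f_j-g\|^2+C\log(2M)/m.$$

*Proof.* The variable $W_j=\{Y-f_j(X)\}^2-\{Y-g(X)\}^2$ has mean $\Delta_j=\|f_j-g\|^2$, and $\mathbb E|W_j|^q\leq q!\,C^q\Delta_j$ for integers $q\geq2$. By Bernstein's inequality, with probability at least $1-2Me^{-x}$, every sample mean is within $\Delta_j/2+Cx/m$ of $\Delta_j$. On this event, $\|\hat f-g\|^2\leq3\min_j\Delta_j+4Cx/m$. Integrate over $x$. ∎

**Lemma D.2.** *If $L,d_{\rm model},d_{\rm ffn}\geq(nd)^C$, then some $f^\star\in\mathcal F$ satisfies $\mathcal R(f^\star,g)\leq\mathcal R(\hat g,g)+C/n$ for every task $g$.*

*Proof.* The estimator $\hat g$ is computed by a Boolean circuit of size $(nd)^C$ from the data truncated to $q=\lceil C_1\log(nd)\rceil$ binary places. We may take $C_1$ as large as we wish.

The examples carry no positional encoding, so we use the next $q$ binary digits of $Y_i$ as the *address* of example $i$. Because the noise is Gaussian, the addresses are within $Cn2^{-q}$ in total variation of uniform variables, independent of one another and of the truncated data. Hence, up to total variation $1/n$, the addresses are distinct and sorting by address preserves the law of the truncated sample.

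On $[-nd,nd]$, each digit and each address indicator is a step function of one input coordinate, with $(nd)^C$ jumps. One ReLU layer computes all of them exactly, in unused coordinates, except within distance $2^{-3q}$ of a jump. The probability that a relevant entry is this close to a jump, or lies outside $[-nd,nd]$, is at most $C/n$.

A second ReLU layer forms the product of each address indicator with each digit, and with the constant one, and sets these products to zero in the query row. An attention layer with zero query and key matrices, and with values scaled by $n+1$, sums them over the rows. The query row now contains its own digits and a table of all examples, indexed by address.

Each later block evaluates one gate of the circuit that sorts this table and computes $\hat g$, using $\mathrm{NAND}(x,y)=1-\mathsf{ReLU}(x+y-1)$. A final block writes the resulting binary number to coordinate $d+1$. All unused parameters are set to zero. ∎
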